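# Sharp Stability Thresholds for Interleaved Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale $\ell_p$-norm multiple kernel learning (MKL) updates the kernel weights inside the SVM solver, after every working-set step. Its convergence proofs, however, assume that each SVM is solved exactly. We ask for which $p$ the interleaved algorithm itself can be trusted. With working sets of at least four variables, its optimum is locally stable on every instance if and only if $p\ge5$. Taking $T$ solver steps between weight updates raises this threshold to exactly $1+T+\sqrt{T^2+8T}$. Among all smooth update rules, the best achievable threshold is $1+2T$, so none of them covers $p=2$. For every $1<p<\infty$ we also give an open set of instances on which the algorithm cycles forever from its default initialization. Finally, we prove that a test on the primal objective restores global convergence for all $p>1$.

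## 1 Introduction

Multiple kernel learning fits a support vector machine (SVM) together with a combination $K_\theta=\sum_m\theta_mK_m$ of kernels (Lanckriet et al., 2004). Wrapper methods alternate between training the SVM and revising $\theta$ (Rakotomamonjy et al., 2008; Xu et al., 2010). Much of their effort goes into mixtures that are soon discarded. For this reason Sonnenburg et al. (2006) moved the weight update into the SVM solver.

Kloft et al. (2010) combine this idea with the constraint $\|\theta\|_p\le1$ and an analytical update of $\theta$. Their interleaved algorithm is implemented in SHOGUN and is much faster than the wrappers they compare it with. They prove convergence for $p>1$ and positive definite kernels, provided that every SVM is solved exactly. For inexact solutions they suggest enforcing a decrease of the primal objective, and they report that their experiments never needed this precaution.

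The later analyses known to us either keep the assumption of exact solutions (Lei et al., 2015) or treat other algorithms, such as coordinate ascent on the MKL dual (Vishwanathan et al., 2010) and stochastic descent in the primal (Orabona et al., 2012). In this literature $p$ is chosen mainly for statistical reasons. We ask whether $p$ also decides if interleaving works, and we find that it does.

### 1.1 Outline of the Results

Let the solver take $T$ working-set steps per weight update. The algorithm of Kloft et al. has $T=1$. For the SVM$^{\rm light}$ selection rule with at least four variables, we obtain the following thresholds.

| Weight update | Locally stable on every instance if and only if |
|---|---|
| Analytical update, $T=1$ | $p\ge5$ |
| Analytical update, any $T$ | $p\ge1+T+\sqrt{T^2+8T}$ |
| Geometric averaging with damping $\rho$ | $p\ge1+2T\frac{1+\rho}{1-\rho}$ |
| Best of all smooth rules | $p\ge1+2T$ |

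Two natural remedies, damping the weights and doing more SVM work between updates, therefore make the worst case worse. We also show that the precaution suggested by Kloft et al. is sufficient for global convergence for every $p>1$, and that it cannot be dropped for any finite $p$.

The reason for the value 5 is that the analytical update acts as momentum with coefficient $2/(p+1)$. The threshold corresponds to the bound $1/3$ of Alvarez and Attouch (2001) for inertial proximal methods (see also Iutzeler and Hendrickx, 2016). Likewise, $p=3$ corresponds in the dual to the exponent 3 at which reweighted least squares loses local convergence (Osborne, 1985). Neither result covers greedy working-set steps. We borrow the transfer-function viewpoint of Lessard et al. (2016), and our rotating orbits are in the spirit of the roots-of-unity cycles of Goujaud et al. (2025).

Section 2 sets up the algorithm. Section 3 proves a sharp stability criterion, and Section 4 derives the thresholds from it. Section 5 gives two explicit scenarios. Section 6 treats the safeguard and the scope of the results, and Section 7 concludes.

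## 2 Interleaved Optimization – A Momentum View

### 2.1 Preliminaries

Fix $1<p<\infty$ and put
$$p^*=\frac p{p-1},\qquad k=\frac2{p-1},\qquad \gamma=\frac2{p+1}.$$
An *instance* consists of labels $y\in\{\pm1\}^n$ with both signs present, positive definite matrices $K_1,\dots,K_M$, and $C>0$. We use the hinge loss with signed dual variables
$$\alpha\in\mathcal A=\{\alpha:\ 0\le y_i\alpha_i\le C,\ \mathbf 1^\top\alpha=0\}.$$
Weights are positive and satisfy $\|\theta\|_p=1$. With $q_m(\alpha)=\alpha^\top K_m\alpha$, the SVM dual and the MKL dual are
$$W(\alpha,\theta)=y^\top\alpha-\tfrac12\theta^\top q(\alpha),\qquad D(\alpha)=\min_\theta W(\alpha,\theta)=y^\top\alpha-\tfrac12\|q(\alpha)\|_{p^*}.$$
For $\alpha\ne0$ the minimum is attained at $\hat\theta_m(\alpha)\propto q_m(\alpha)^{1/(p-1)}$.

The function $D$ is strongly concave and has a unique maximizer $\alpha^*\neq0$. We call $(\alpha^*,\theta^*)$, with $\theta^*=\hat\theta(\alpha^*)$, the *optimum*. Since $\nabla D(\alpha)=\nabla_\alpha W(\alpha,\hat\theta(\alpha))$, a pair is the optimum exactly when
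$$\alpha\text{ maximizes }W(\cdot,\theta)\text{ on }\mathcal A\qquad\text{and}\qquad\theta=\hat\theta(\alpha).\tag{1}$$

### 2.2 The Interleaved Algorithm

Let $g=y-K_\theta\alpha$ be the gradient. Let $I_{\rm up}$ be the set of variables below their upper bound, and $I_{\rm low}$ the set of variables above their lower bound. Fix an even $Q\ge2$.

An **$\alpha$-step** selects the $Q/2$ indices of $I_{\rm up}$ with largest $g_i$ and the $Q/2$ indices of $I_{\rm low}$ with smallest $g_i$, or all of them if there are fewer (Joachims, 1999). Ties go to the smaller index. It then maximizes $W(\cdot,\theta)$ over $\mathcal A$, keeping the variables outside this working set fixed.

The **analytical $\theta$-step** replaces $\theta_m$ by $(\theta_m^2q_m(\alpha))^{1/(p+1)}$ and normalizes.

A *round* consists of $T$ $\alpha$-steps followed by one $\theta$-step, and $(\alpha^t,\theta^t)$ is the state after $t$ rounds. Algorithm 2 of Kloft et al. (2010), without its stopping test, is the case $T=1$ started from $\alpha^0=0$ and uniform weights.

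By strong concavity, an $\alpha$-step with displacement $\Delta$ increases $W$ by at least $\frac12\Delta^\top K_\theta\Delta$. Hence the total increase in a round satisfies
$$\mathrm{gain}_t\ \ge\ \frac1{2T}(\alpha^{t+1}-\alpha^t)^\top K_{\theta^t}(\alpha^{t+1}-\alpha^t).\tag{2}$$
An $\alpha$-step never ends at $0$. Its working set would then contain both labels, and $0$ is not optimal on such a set. So all $\theta$-steps are well defined.

We call the optimum *stable* if each of its neighborhoods contains a smaller one from which all runs stay in the first and converge to the optimum. We call it *unstable* if some fixed neighborhood is left by runs that start arbitrarily close to it.

### 2.3 Weight Updates in Logarithmic Coordinates

Let $E=\{x\in\mathbb R^M:\sum_mx_m=0\}$. Let $u,v\in E$ be the vectors $(\log\theta_m)_m$ and $(\frac12\log q_m(\alpha))_m$ with their means subtracted. Then $\theta=\hat\theta(\alpha)$ reads $u=kv$. The analytical update reads $u^{t+1}=\gamma(u^t+v^{t+1})$. It is the case $\rho=\gamma$ of the **damped rule**
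$$u^{t+1}=\rho u^t+(1-\rho)k\,v^{t+1},\qquad 0\le\rho<1.\tag{3}$$

The primal blocks have norms $\|w_m\|=\theta_m\sqrt{q_m(\alpha)}$. Just before a $\theta$-step, their centered logarithms are $x^t=u^{t-1}+v^t$. Just after the analytical update they are
$$u^t+v^t=x^t+\gamma(x^t-x^{t-1}).$$
The update is derived by holding $w$ fixed, but the solver holds $\alpha$ fixed. The block norms are therefore extrapolated with momentum $\gamma$. An exact SVM solution does not depend on this starting point, whereas a working-set step does.

We also consider general updates. A **smooth rule** keeps a state $\zeta\in E^d$, whose first component is $u$, and performs $\zeta^{t+1}=\Phi(\zeta^t,v^{t+1})$. We make two requirements.

1. The map $\Phi$ is $C^2$ and commutes with permutations of the kernels. This forces $\Phi(0,0)=0$. A linear map of $E$ that commutes with all permutations is scalar, so the linearization at the origin is $\zeta^{t+1}=A\zeta^t+bv^{t+1}$ with $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.
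2. With $\alpha$ frozen, the rule finds the right weights. That is, $A$ has spectral radius below one, and for $v$ near $0$ the nearby fixed point of $\Phi(\cdot,v)$ has $u=kv$.

This class includes averaging, momentum and extrapolation schemes of any finite order. The function $H(z)=z\,[(I-zA)^{-1}b]_1$ is analytic on the closed unit disc, with $H(0)=0$ and $H(1)=k$. We define the **delay** $\tau$ of the rule by
$$\Lambda(z)=\frac{1-H(z)/k}{1-z},\qquad \tau=\max_{|z|=1}\big(2\operatorname{Re}\Lambda(z)-1\big).$$
For the damped rule, $\Lambda(z)=1/(1-\rho z)$ and $\tau=(1+\rho)/(1-\rho)$.

## 3 A Sharp Stability Criterion

The data enter through a single number. Let $\pi_m=(\theta_m^*)^p$, which is a probability vector. The **coupling** of an instance is
$$\chi=\max_{\Delta\ne0,\ \mathbf 1^\top\Delta=0}\ \frac{\|q(\alpha^*)\|_{p^*}\operatorname{Var}_{m\sim\pi}\big(\Delta^\top K_m\alpha^*/q_m(\alpha^*)\big)}{\Delta^\top K_{\theta^*}\Delta}.$$
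It measures how far a step in $\alpha$ can shift the balance between the kernels. It vanishes if the kernels are proportional.

We always have $\chi<1$. Indeed, $\pi_m\|q(\alpha^*)\|_{p^*}=\theta^*_mq_m(\alpha^*)$, so the numerator is at most $\sum_m\theta_m^*(\Delta^\top K_m\alpha^*)^2/q_m(\alpha^*)$. By Cauchy–Schwarz this is smaller than the denominator unless $\Delta$ is parallel to $\alpha^*$. In that case the variance is zero.

The next two theorems show that the critical quantity is the product $\chi kT\tau$.

### 3.1 A Sufficient Condition

**Theorem 1.** *Consider the damped rule with any $T\ge1$ and any even $Q\ge2$. If $\chi kT\frac{1+\rho}{1-\rho}<1$, then the optimum is stable.*

The proof uses Proposition 8 in Appendix A, which says that working-set steps cannot stall away from an SVM solution.

**Proof.** Equip $E$ with the norm $|x|^2=\frac12\|q(\alpha^*)\|_{p^*}\operatorname{Var}_\pi(x)$. Choose $\chi'>\chi$ and $\rho'\in(\rho,1)$ with $\chi'kT\frac{1+\rho'}{1-\rho'}<1$. Below, $o(1)$ tends to zero as $(\alpha^t,\theta^t)$ approaches the optimum, uniformly in the working sets.

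The $\alpha$-steps do not decrease $W(\cdot,\theta^t)$, and $\alpha^*$ is the only maximizer of $W(\cdot,\theta^*)$. Hence $\alpha^{t+1}=\alpha^*+o(1)$. Put
$$e^t=v^t-u^t/k,\qquad d^t=v^{t+1}-v^t .$$
Then (3) becomes $e^{t+1}=\rho(e^t+d^t)$. The derivative of $v$ at $\alpha^*$ in direction $\Delta$ is the centered vector $(\Delta^\top K_m\alpha^*/q_m(\alpha^*))_m$. So near the optimum, (2) gives
$$|d^t|^2\le\chi'T\,\mathrm{gain}_t.\tag{4}$$

Next, let $(\alpha,\theta)$ be any pair near the optimum. Put $e=v-u/k$ and $\hat\pi_m=\hat\theta_m(\alpha)^p$. Since $\theta_m\propto\hat\theta_m(\alpha)\exp(-ke_m)$, we have
$$W(\alpha,\theta)-D(\alpha)=\frac{\|q(\alpha)\|_{p^*}}2\left(1-\frac{\mathbb E_{\hat\pi}\exp(-ke)}{(\mathbb E_{\hat\pi}\exp(-pke))^{1/p}}\right)=(k+o(1))|e|^2 .$$
The last step is a second-order expansion, using $(p-1)k^2/2=k$. Applying this at $(\alpha^t,\theta^t)$ and at $(\alpha^{t+1},\theta^t)$ yields
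$$D(\alpha^{t+1})-D(\alpha^t)=\mathrm{gain}_t+k|e^t|^2-k|e^t+d^t|^2+o(1)\big(|e^t|^2+|d^t|^2\big).$$

Define
$$V_t=D(\alpha^*)-D(\alpha^t)+\frac k{\rho'}|e^t|^2 .$$
We use the inequality $|e+d|^2\le|e|^2/\rho'+|d|^2/(1-\rho')$, multiplied by $k(1+\rho')$. This gives
$$V_{t+1}-V_t\le-\mathrm{gain}_t+k\frac{1+\rho'}{1-\rho'}|d^t|^2-\frac{k(\rho'^2-\rho^2)}{\rho'}|e^t+d^t|^2+o(1)\big(|e^t|^2+|d^t|^2\big).$$
By (4), the first two terms add up to at most a negative multiple of $\mathrm{gain}_t$, and $\mathrm{gain}_t$ controls $|d^t|^2$. Moreover, $|e^t|^2\le2|e^t+d^t|^2+2|d^t|^2$. Hence, near the optimum and for some $c>0$,
$$V_{t+1}-V_t\le-c\,\big(\mathrm{gain}_t+|e^t|^2\big).$$

The small sublevel sets of $V$ form a neighborhood basis of the optimum, and we have shown that they are invariant. Within them, $\mathrm{gain}_t\to0$ and $e^t\to0$. So the individual steps in $\alpha$ and in $\theta$ tend to zero. Every limit point satisfies the first condition in (1) by Proposition 8, and the second because $e^t\to0$. ∎

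### 3.2 A Matching Construction

**Theorem 2.** *Let $T\ge1$, let $Q\ge4$ be even, and consider a smooth rule for three kernels with delay $\tau$. If $0<\chi_0\le1$ and $\chi_0kT\tau>1$, then there is an instance with coupling $\chi<\chi_0$ whose optimum is unstable.*

We first write down an outward spiral, and then design kernels whose linearized algorithm follows it. Each working set carries two directions. The solver moves along the first, and the second attracts the greedy selection at the right time. Proposition 9 in Appendix B transfers the spiral to the actual algorithm.

**Proof.** Give $E$ the inner product $\langle x,x'\rangle=\frac13\sum_mx_mx'_m$ and identify it isometrically with $\mathbb C$.

*Step 1: the spiral.* By continuity of $\Lambda$, there is a root of unity $e^{i\omega}\ne1$ such that $\tau'=2\operatorname{Re}\Lambda(e^{-i\omega})-1$ satisfies $\chi_0kT\tau'>1$. Let $N$ be a multiple of $T$ with $e^{i\omega N/T}=1$.

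Take $n=2NQ$ points, half of them positive. Split the positive points into groups $B_s$ of size $Q$, indexed modulo $N$. On each $B_s$ choose orthonormal vectors $f_s,h_s$ with zero sum, where $h_s$ has entries $\pm Q^{-1/2}$. This is possible because $Q\ge4$. Define $Z:\mathbb R^n\to E$ by $Zf_s=e^{i\omega\lfloor s/T\rfloor}$, with $Z=0$ on the orthogonal complement of the $f_s$.

For $\sigma>1$ put $\beta=1-\sigma^{-N}$, $\lambda=\sigma^Te^{i\omega}$ and $z=1/\lambda$. The intended deviation from $\alpha^*$ before the $s$-th $\alpha$-step is
$$\Delta^s=\sum_{l=1}^N\sigma^{s-l}f_{s-l},\qquad\text{so that}\qquad\Delta^{s+1}-\Delta^s=\beta\sigma^sf_s .$$
The vectors $v^t=Z\Delta^{Tt}$ satisfy $v^{t+1}=\lambda v^t$. Their increments are $d^t=\beta\lambda^t(1+\sigma+\dots+\sigma^{T-1})$. The linearized rule is solved by $\zeta^t=(I-zA)^{-1}b\,v^t$, and
$$v^{t+1}=\frac{d^t}{1-z},\qquad u^t=H(z)v^{t+1}=k\big(v^{t+1}-\Lambda(z)d^t\big).$$

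*Step 2: balancing the steps.* For $s=Tt+j$ with $0\le j<T$, define
$$c_s=-\frac1{\beta\sigma^s}\Big\langle Zf_s,\ \frac{Z\Delta^{s+1}}{\chi_0}+u^t\Big\rangle .$$
This sequence has period $T$. On the unit circle we have $\operatorname{Re}\frac1{1-z}=\frac12$. Hence, as $\sigma\downarrow1$,
$$c_s\to\bar c_s=\frac{kT\tau'}2-\frac{j+1-T/2}{\chi_0}.$$
The mean of $\bar c\in\mathbb R^N$ is $\frac12(kT\tau'-1/\chi_0)>0$. Therefore
$$\Gamma_0=\frac{\bar c\,\bar c^\top}{\mathbf 1^\top\bar c}+I-\frac{\mathbf 1\mathbf 1^\top}N$$
is positive definite and satisfies $\Gamma_0\mathbf 1=\bar c$.

Write $a(\Delta)=(f_s^\top\Delta)_s$. The vector $\sigma^{-s}a(\Delta^{s+1})$ depends on $s$ only modulo $N$, has $s$-th entry $1$, and tends to $\mathbf 1$ as $\sigma\downarrow1$. Fix $\sigma$ close to $1$. A small change of the diagonal of $\Gamma_0$ then gives a positive definite $\Gamma$ with
$$\big(\Gamma a(\Delta^{s+1})\big)_s=\sigma^sc_s\qquad\text{for all }s.\tag{5}$$

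*Step 3: the kernels.* Let $a=a(\Delta)$ and $a'_s=h_s^\top\Delta$. Let $\Delta_\perp$ be the part of $\Delta$ orthogonal to $y$ and to all $f_s,h_s$. Define a symmetric matrix $R$ by
$$\Delta^\top R\Delta=\Big(\frac1{\chi_0}-1\Big)|Z\Delta|^2+\Big[\beta a^\top\Gamma a+2L\sum_sa_s'(\sigma a_{s-1}-a_s)+L'\|a'\|^2\Big]+\|\Delta_\perp\|^2 .$$
The constant $L$ is chosen below. Given $L$, we take $L'$ so large that the bracket is positive definite in $(a,a')$. Then $R\succeq0$, and its null space is spanned by $y$.

Let $Z_1,Z_2,Z_3\in\mathbb R^n$ be the rows of $Z$. They sum to zero and are orthogonal to $y$. Set $C=2$ and
$$K_m=3^{1/p-1}n\Big[\big(\tfrac yn+Z_m\big)\big(\tfrac yn+Z_m\big)^\top+R\Big].$$
These matrices are positive definite. At $\alpha=y$ all $q_m$ are equal, and uniform weights give $g=0$. By (1) we have $\alpha^*=y$, which lies strictly inside the box.

The derivative of $v$ at $\alpha^*$ is $Z$. The ratio that defines the coupling equals
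$$\frac{|Z\Delta|^2}{(y^\top\Delta/n)^2+|Z\Delta|^2+\Delta^\top R\Delta},$$
so $\chi<\chi_0$.

*Step 4: the algorithm follows the spiral.* For $\Delta\perp y$, the linearized gradient is $-nG(\Delta,u)$, where
$$G(\Delta,u)=Z^*(Z\Delta+u)+R\Delta .$$
For $\Delta$ in the span of the $f_s$, the vector $G$ lies in the span of the $f_s$ and $h_s$. Its components are
$$f_s^\top G=\Big\langle Zf_s,\frac{Z\Delta}{\chi_0}+u\Big\rangle+\beta(\Gamma a)_s,\qquad h_s^\top G=L(\sigma a_{s-1}-a_s).$$
At $\Delta^s$, the $h_s$-component equals $L\beta\sigma^s$, and all other $h$-components vanish.

Let $t=\lfloor s/T\rfloor$. At $(\Delta^{s+1},u^t)$ the $h_s$-component is zero, and the $f_s$-component is zero by (5). So the linearized gradient vanishes on $B_s$. Since $\Delta^{s+1}-\Delta^s$ is supported on $B_s$ and sums to zero, $\Delta^{s+1}$ is the result of the linearized $\alpha$-step on $B_s$.

Before that step, $\sigma^{-s}G(\Delta^s,u^t)$ equals $L\beta h_s$ plus a vector that is periodic in $s$ and independent of $L$. For large $L$, its $Q/2$ largest and $Q/2$ smallest entries are those of $B_s$, and they are strictly separated from the rest. Proposition 9 now shows that the optimum is unstable. ∎

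## 4 Instantiations of the Criterion

Throughout this section $Q\ge4$. Kloft et al. report working with about 40 active variables.

### 4.1 The Analytical Update and Its Damped Variants

**Corollary 3.** *The damped rule is stable on every instance if and only if $p\ge1+2T\frac{1+\rho}{1-\rho}$. The analytical update is stable on every instance if and only if*
$$p\ \ge\ 1+T+\sqrt{T^2+8T}.$$
*For $T=1$ this condition is $p\ge5$.*

**Proof.** If $kT\tau\le1$, then Theorem 1 applies to every instance, because $\chi<1$. Otherwise Theorem 2 applies with $\chi_0=1$. For $\rho=\gamma$ we have $\tau=\frac{p+3}{p-1}$, so $kT\tau\le1$ reads $(p-1)^2\ge2T(p+3)$. ∎

The common choices $p=4/3$, $2$ and $4$ all lie below the threshold. Moreover, every fixed $p$ falls below it once $T$ is large, although the exact wrapper converges. This is no contradiction, because the unstable instance depends on $T$.

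### 4.2 Arbitrary Smooth Rules

**Corollary 4.** *If $p<1+2T$, then every smooth rule is unstable on some instance with three kernels. If $p\ge1+2T$, then the memoryless rule $\theta^{t+1}=\hat\theta(\alpha^{t+1})$ is stable on every instance.*

**Proof.** The function $\Lambda$ is analytic on the closed disc, and $\Lambda(0)=1$. So $2\operatorname{Re}\Lambda-1$ has mean $1$ on the circle, and $\tau\ge1$. For $p<1+2T$ we have $kT>1$, and Theorem 2 applies. The second claim is Corollary 3 with $\rho=0$. ∎

## 5 Two Explicit Scenarios

In this section $T=1$, and $Q\ge2$ is any even number.

### 5.1 Diagonal Kernels—an Unstable Scenario

The kernels of Theorem 2 are built to steer the selection rule. For $p<3$, the analytical update is already unstable on diagonal kernels, even with pairwise steps.

**Proposition 5.** *Let $1<p<3$. There is an $n$ with the following property. Take $n$ points with balanced labels, and for $m=1,\dots,n$ let $K_m$ be diagonal with entry $1+\eta$ in position $m$ and $\eta$ elsewhere. For small $\eta>0$ and large $C$, the optimum is unstable under the analytical update. For $p=Q=2$ one can take $n=12$.*

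**Proof.** Let $S_l=1+\gamma+\dots+\gamma^{l-1}$. Since $\gamma>1/2$, there is a smallest $N$ with $S_N>2$. For $p=2$ it is $N=3$. Put $n=2NQ$, and split the positive points into $N$ groups of size $Q$.

The optimum has uniform weights and $\alpha^*=ay$ for some $a>0$. We take $C>a$, so that $g=0$ there. Perturb half of group $j$ by $(a\xi_j,u_j)$ in $(\alpha,u)$, and the other half by the opposite amount. Put $\kappa=1/(1+n\eta)$. The linearized gradient is $\mp(\xi_j+\kappa u_j)$ on the two halves, and zero on the negative points. A linearized $\alpha$-step on group $j$ sets $\xi_j\leftarrow-\kappa u_j$. Each $\theta$-step sets $u_j\leftarrow\gamma(u_j+\kappa\xi_j)$ for all $j$.

Visit the groups cyclically, and first take $\kappa=1$. If a visit sets $\xi_j=\xi$, then $l$ rounds later $\xi_j+u_j=S_l\xi$, for $1\le l\le N$. The next visit sets $\xi_j=-(S_N-1)\xi$. Let $\sigma=(S_N-1)^{1/N}>1$. We obtain a linear orbit in which the visit at time $t$ produces $|\xi_j|=\sigma^t$. This orbit is multiplied by $\sigma^{2N}$ every $2N$ rounds.

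By minimality of $N$ we have $S_N-1\le1+\gamma^{N-1}$. So for $1\le l<N$,
$$\sigma\le1+\frac{\gamma^{N-1}}N<1+\frac{\gamma^l}{S_l}=\frac{S_{l+1}}{S_l}.$$
The gradient magnitude $\sigma^{t-l}S_l$ is therefore strictly largest for $l=N$, which is the group that is due.

For general $\kappa$, the state of a group after a visit is still determined by $\xi$. The factors that replace $S_l$ and $S_N-1$ are continuous in $\kappa$. Hence the strict inequalities persist for small $\eta$, and Proposition 9 applies. ∎

### 5.2 Three Competing Kernels—a Cyclic Scenario

Local stability does not guarantee that a run reaches the optimum. Globally, no finite exponent is safe.

**Theorem 6.** *Let $1<p<\infty$ and $0<\rho<1$, for example $\rho=\gamma$. There is a nonempty open set of positive definite kernel triples on $2Q$ points with the following property. Started from $\alpha=0$ and uniform weights, the algorithm with rule (3) visits three non-optimal points of $\mathcal A$ in cyclic order forever.*

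**Proof.** Take positive groups $I_1,I_2,I_3$, listed in this order and indexed modulo 3, and one negative group. Each group has size $Q/2$, and $C=2/Q$.

Let $\phi_m\in\mathbb R^n$ equal $\delta$ on $I_m$, $2$ on $I_{m+1}$, $1$ on $I_{m+2}$, and $0$ on the negative group. We begin with the semidefinite kernels
$$K_m=c_m\phi_m\phi_m^\top/100,\qquad (c_1,c_2,c_3)=(1,4,1).$$
Put $\mu_m=c_m\theta_m$. Let $a^j\in\mathcal A$ equal $C$ on $I_j$, $-C$ on the negative group, and $0$ elsewhere.

At each $a^j$, the gradient is positive on the positive points and equals $-1$ on the negative points. The first step selects $I_1$ and the negative group, and so it ends at $a^1$.

At $a^j$ we have $I_{\rm low}=I_j$. The gradient on $I_{j+1}$ exceeds the gradient on $I_{j-1}$ by
$$\big[(2-\delta)\mu_{j+1}-2(1-\delta)\mu_{j-1}-\delta\mu_j\big]/100 .$$
At $a^{j+1}$, the gradient on $I_{j+1}$ exceeds the gradient on $I_j$ by
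$$\big[\mu_{j-1}+\delta(1-\delta)\mu_{j+1}-2(2-\delta)\mu_j\big]/100 .$$
For $0<\delta<1$, both quantities are positive whenever
$$\mu_{j+1}\ge2\mu_{j-1}\ge10\mu_j .\tag{6}$$
The first then shows that the working set is $I_j\cup I_{j+1}$. The second shows that the step ends at $a^{j+1}$.

It remains to check (6) with $j=t$ after the visits $a^1,\dots,a^t$. Write $\phi_m(j)$ for the value of $\phi_m$ on $I_j$. Up to a term independent of $m$, rule (3) gives
$$\log\theta_m^t=(1-\rho)k\sum_{l=0}^{t-1}\rho^l\log\big(\sqrt{c_m}\,\phi_m(t-l)\big).$$
For $t=1$ we get $\mu_2=4\mu_3$, and $\mu_1/\mu_3\to0$ as $\delta\to0$.

For $t\ge2$, the coefficient of $\log\delta$ in $\log\theta_m^t$ is $(1-\rho)k$ times the sum of $\rho^l$ over all $l<t$ with $t-l\equiv m$. Comparing term by term, this sum is larger for $m=t$ than for $m=t-1$ by at least $1-\rho$. It is larger for $m=t-1$ than for $m=t+1$ by at least $\rho-\rho^2$. The remaining terms are bounded uniformly in $t$ and $\delta$.

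So for a small fixed $\delta$, condition (6) holds for all $t\ge1$ with a uniform margin. For small $\delta$, the weights $\hat\theta(a^j)$ also satisfy $\mu_{j-1}>5\mu_j$. Under these weights $a^{j+1}$ is strictly better than $a^j$, so $a^j$ is not optimal.

Finally, perturb the kernels slightly to arbitrary positive definite ones. Since $\rho<1$, the weights generated by the sequence $a^1,a^2,\dots$ change only slightly, uniformly in $t$. They stay in a compact set of positive vectors satisfying (6), and on that set all the gradient comparisons have uniform margins. By induction, $\alpha^t=a^t$ for all $t\ge1$. ∎

## 6 A Safeguarded Strategy

### 6.1 Convergence Proof for $p>1$

We now formalize the precaution of Kloft et al. Let $\psi_m$ be a feature map for $K_m$, and let $w_m(\alpha,\theta)=\theta_m\sum_i\alpha_i\psi_m(x_i)$. The primal objective is
$$P(w,\theta)=\min_{b\in\mathbb R}\ C\sum_i\Big[1-y_i\Big(\sum_m\langle w_m,\psi_m(x_i)\rangle+b\Big)\Big]_++\frac12\sum_m\frac{\|w_m\|^2}{\theta_m}.$$
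For $w=w(\alpha,\theta)$ with $\alpha\neq0$, the analytical update is the unique minimizer of $P(w,\cdot)$ (Kloft et al., 2010, Proposition 2).

The *safeguarded algorithm* starts from $\alpha^0=0$, uniform weights, and the record $\bar P=P(0,\theta^0)$. After each $\alpha$-step it forms $w=w(\alpha^{t+1},\theta^t)$. If $P(w,\theta^t)<\bar P$, it performs the analytical update and sets $\bar P=P(w,\theta^{t+1})$. Otherwise it keeps the weights. The test uses only $g$ and $q(\alpha)$, which the solver already maintains.

**Theorem 7.** *For every instance, every $1<p<\infty$ and every even $Q\ge2$, the safeguarded algorithm converges to the optimum.*

**Proof.** The kernels are positive definite, so $v$ is bounded on $\mathcal A\setminus\{0\}$. Hence the weights stay in a compact set of positive vectors.

*The weight changes tend to zero.* This is clear if there are finitely many updates, so suppose there are infinitely many. The record decreases and is nonnegative. Thus $P(w,\theta^t)-P(w,\theta^{t+1})\to0$ along the update times. After the first update we have $\bar P<P(0,\theta^0)$, which keeps $\alpha^{t+1}$ away from $0$ at these times.

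Let $(\bar\alpha,\bar\theta)$ be a limit point of $(\alpha^{t+1},\theta^t)$ along the update times. Then $\bar\theta$ minimizes $P(w(\bar\alpha,\bar\theta),\cdot)$, so it is a fixed point of the update. This means
$$\bar\theta=\hat\theta(\bar\alpha).\tag{7}$$
By continuity of the update, $\theta^{t+1}-\theta^t\to0$.

*The solver catches up.* Let $\varepsilon_t=\max_{\mathcal A}W(\cdot,\theta^t)-W(\alpha^t,\theta^t)$. Then $\varepsilon_{t+1}\le\varepsilon_t-\mathrm{gain}_t+o(1)$. Fix $\eta>0$. By (2), compactness and Proposition 8, there is a $c>0$ such that for all large $t$ with $\varepsilon_t\ge\eta$, the next $n$ steps gain at least $c$ in total.

So for large $t$, we have $\varepsilon_{t+n}\le\varepsilon_t-c/2$ if $\varepsilon_t\ge\eta$, and $\varepsilon_{t+n}\le2\eta$ otherwise. Hence $\limsup_t\varepsilon_t\le2\eta$. As $\eta$ was arbitrary, $\varepsilon_t\to0$.

*The limit is optimal.* If there are infinitely many updates, then (7) and $\varepsilon_t\to0$ give (1) at every limit point along the update times. The weights are constant between updates, so $\theta^t\to\theta^*$. Then $\alpha^t\to\alpha^*$ as well.

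Otherwise $\theta^t=\bar\theta$ eventually, and $\alpha^t$ tends to the SVM solution $\bar\alpha\ne0$ for $\bar\theta$. The test keeps failing, so $\min_wP(w,\bar\theta)\ge\bar P$. But $\bar P=P(w^\circ,\bar\theta)$, where $w^\circ$ is the last recorded vector. By strict convexity, $w^\circ=w(\bar\alpha,\bar\theta)\ne0$. So an update did take place, and it produced $\bar\theta$ from $w(\bar\alpha,\bar\theta)$. This gives (7), and hence (1). ∎

### 6.2 Kernel Normalization

Spherical normalization does not exclude our examples. Replace $K_m$ by $K_m+a\mathbf 1^\top+\mathbf 1a^\top$, where $a_i=(r-(K_m)_{ii})/2$. On $\mathcal A$ this leaves $q_m$ unchanged and shifts all gradient entries equally, so the run is the same.

The new matrix has constant diagonal $r$. It is the sum of $r\mathbf 1\mathbf 1^\top$ and a fixed matrix that is positive definite on $\mathbf 1^\perp$, so it is positive definite for large $r$. Dividing all kernels by $r$ and multiplying $C$ by $r$ only rescales $\alpha$. Thus every example above has a version with unit-diagonal kernels.

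### 6.3 Limitations

The thresholds are local and worst-case. Theorem 2 produces runs that leave a neighborhood of the optimum, while failure from the default initialization is shown only on the instances of Theorem 6. For $Q=2$ and $T=1$, the analytical update is always stable when $p\ge5$ and can be unstable when $p<3$. We do not decide the range in between. We analyze exact arithmetic without shrinking heuristics, and we make no claim about how often real data trigger these failures.

## 7 Conclusion

In interleaved MKL, the exponent $p$ controls the stability of the solver as well as the sparsity of the mixture. Worst-case stability is governed by the product $\chi kT\tau$ of the coupling of the kernels, the sensitivity $k=2/(p-1)$ of the optimal weights, the number of solver steps per update, and the delay of the rule. This gives the threshold $p=5$ for the algorithm of Kloft et al. and the barrier $p=3$ for every smooth replacement of its weight update. Neither damping nor a fixed number of extra solver steps removes the problem. The primal test does, for every $p>1$, and we recommend keeping it switched on.

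## Appendix A. Working-Set Steps Do Not Stall

The following counting argument adapts that of Lin (2001) to varying weights.

**Proposition 8.** *Consider a sequence of blocks of $n$ consecutive $\alpha$-steps. Suppose that all iterates in these blocks tend to $\bar\alpha$, and that all weights used in them tend to $\bar\theta$. Then $\bar\alpha$ maximizes $W(\cdot,\bar\theta)$ on $\mathcal A$.*

**Proof.** Suppose not, and let $\bar g$ be the limiting gradient. Then there are $i_0\in I_{\rm up}(\bar\alpha)$ and $j_0\in I_{\rm low}(\bar\alpha)$ with $\bar g_{i_0}>\bar g_{j_0}$. Along a block, track the disjoint sets
$$X=\{i\in I_{\rm up}:\bar g_i\ge\bar g_{i_0}\},\qquad Y=\{j\in I_{\rm low}:\bar g_j\le\bar g_{j_0}\}.$$
Throughout a sufficiently late block, $i_0\in X$ and $j_0\in Y$. Moreover, every strict inequality between entries of $\bar g$ holds for the current gradient.

Before a step, the working set meets both $X$ and $Y$, by the selection rule. After the step it cannot meet both, because it contains no violating pair. So one of the two sets loses an element.

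Neither set gains an element. An index that enters $X$ was not in $I_{\rm up}$, so it was selected from $I_{\rm low}$. Then $j_0$, whose gradient is smaller, was selected too. After the step the working set would meet both $X$ and $Y$, which is impossible. The argument for $Y$ is symmetric.

Thus $|X|+|Y|$ decreases $n$ times while staying between $2$ and $n$. This is a contradiction. ∎

## Appendix B. From Linear Orbits to Actual Runs

We use the classical Lyapunov–Perron method.

**Proposition 9.** *Let $\alpha^*$ lie strictly inside the box, with $g=0$ at the optimum. Let $(B_s)_{s\in\mathbb Z}$ be working sets of size $Q<n$ whose period $N$ is a multiple of $T$. Suppose that the iteration with these working sets and a smooth rule, linearized at the optimum, has an orbit with $\xi^{s+N}=\nu\xi^s$ for some $\nu>1$. Suppose also that at each $\xi^s$, the $Q/2$ largest and $Q/2$ smallest entries of the linearized gradient are those of $B_s$ and are strictly separated from the others. Then the optimum is unstable.*

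**Proof.** Move the optimum to the origin. Near it the box constraints are inactive, so one period with the prescribed working sets is a $C^2$ map $F$ with $F(0)=0$. Let $J=F'(0)$, so that $J\xi^0=\nu\xi^0$. Choose $\nu'\in(\nu,\nu^2)$ that is not the modulus of an eigenvalue of $J$.

Equip sequences $(r_j)_{j\le0}$ with the norm $\sup_j\nu'^{-j}\|r_j\|$. The operator $r\mapsto(r_{j+1}-Jr_j)_{j<0}$ has a bounded right inverse. For a right-hand side $f$, take $r_j=\sum_{l<j}J^{j-1-l}f_l$ on the spectral subspace with moduli below $\nu'$. On the complementary spectral subspace, take $r_j=-\sum_{j\le l<0}J^{j-1-l}f_l$.

The sequence $x_j=\varepsilon\nu^j\xi^0+r_j$ is an orbit of $F$ exactly when
$$r_{j+1}-Jr_j=F(x_j)-Jx_j .$$
On the ball of radius $\varepsilon$ in our sequence space, the right-hand side has norm $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. For small $\varepsilon$, the contraction principle gives an orbit with $x_j=\varepsilon\nu^j\xi^0+o(\nu^j)$ as $j\to-\infty$.

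At every step of period $j$, the true gradient is therefore the linearized gradient up to $o(\nu^j)$. By strict separation, the greedy rule selects the prescribed working sets in all sufficiently early periods. We obtain a run of the actual algorithm that tends to the optimum backward in time and passes through a state with $g\neq0$. Starting it earlier and earlier proves instability. ∎

## References

F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9, 2001.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

F. Iutzeler and J. M. Hendrickx. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. arXiv:1603.05398, 2016.

T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods*. MIT Press, 1999.

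M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien. Non-sparse regularization for multiple kernel learning. arXiv:1003.0079, 2010. Journal version: $\ell_p$-norm multiple kernel learning, *JMLR*, 12:953–997, 2011.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.

Y. Lei, A. Binder, Ü. Dogan, and M. Kloft. Localized multiple kernel learning—a convex approach. arXiv:1506.04364, 2015.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

C.-J. Lin. On the convergence of the decomposition method for support vector machines. *IEEE Transactions on Neural Networks*, 12, 2001.

F. Orabona, L. Jie, and B. Caputo. Multi kernel learning with online-batch optimization. *JMLR*, 13, 2012.

M. R. Osborne. *Finite Algorithms in Optimization and Data Analysis*. Wiley, 1985.

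A. Rakotomamonjy, F. Bach, S. Canu, and Y. Grandvalet. SimpleMKL. *JMLR*, 9, 2008.

S. Sonnenburg, G. Rätsch, C. Schäfer, and B. Schölkopf. Large scale multiple kernel learning. *JMLR*, 7, 2006.

S. V. N. Vishwanathan, Z. Sun, N. Theera-Ampornpunt, and M. Varma. Multiple kernel learning and the SMO algorithm. In *NIPS*, 2010.

Z. Xu, R. Jin, H. Yang, I. King, and M. R. Lyu. Simple and efficient multiple kernel learning by group lasso. In *ICML*, 2010.
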